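# How Much Overlap Makes an Interval Observer Private? A Square-Root Law Between Guaranteed and Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed privacy requires the intervals that an observer returns on adjacent measurement streams to be close and to overlap. We ask how much overlap is needed before one can publish, inside those intervals and at all times after a transient, a stream of points that is $(\epsilon,\delta)$-differentially private. We consider linear interval observers with $n$ states and a scalar output, under $\ell_2$ adjacency, with $0\le\epsilon\le1$ and $0<\delta\le1/2$. In the worst case over such observers, the required overlap is a fraction $1-\Theta(1/(\tau\sqrt n))$ of the interval, where $\tau=\ln(2+\epsilon/\delta)/(\epsilon+\delta)$. A causal design attains this bound for every observer, and a network of agents with separated time constants shows that the factor $\sqrt n$ is necessary. For observers whose gain is nonincreasing in frequency, with privacy required on all streams, we also determine the required width of each individual observer up to universal constants. It is proportional to the sum of the observer's $\mathcal H_2$ norms over frequency bands of ratio $2+\epsilon/\delta$.

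## I. Introduction

An operator who reports on a cyber-physical system may have to make two promises. Users of the report need error bounds that never fail, while the agents who supply the measurements need the report to conceal their contributions. Khajenejad and Martínez [1] address both through *guaranteed privacy*: the interval estimates produced by adjacent data must be close and must have a large intersection.

The endpoints of these intervals are deterministic, so an adversary who reads them exactly can tell two different intervals apart. A large intersection nevertheless suggests that a random *point* of the interval could be published safely. For one time step this is true. Uniform points from two equally long intervals that share a fraction $1-\delta$ of their length are at total variation distance $\delta$. An observer, however, runs forever. This paper determines how much overlap is needed then.

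*Literature Review.* Le Ny and Pappas [2] developed differentially private filtering. Their Gaussian and Laplace noises are unbounded and eventually leave any interval of bounded width. Degue and Le Ny [3] obtained private interval observers by adding truncated Laplace noise to the input under $\ell_1$ adjacency, and Dawoud et al. [4] used numerically optimized bounded noise for zonotopic estimators. These are sufficient designs. The comparison between guaranteed and differential privacy in [1] is by simulation, and we know of no earlier theorem converting one notion into the other.

Dagan and Kur [5] answer many queries with independent bounded noise. Densities on a cube that are nearly invariant under Euclidean translations, in every dimension, appear in rounding [6] and in vector balancing [7], [8]. Added independently to each output sample, such noise has to be scaled by the $\mathcal H_\infty$ norm of the filter. Overlap, as we show, measures the $\mathcal H_2$ norm, and the ratio of the two norms is unbounded already for $n=1$.

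The closest lower bounds are those of Bairaktari, Dahl and Larsen [9] and Harrison and Leeman [10]. They prove the binary tree mechanism [11], [12] optimal for continual counting by accumulating error across time scales. Our lower bound follows the same general plan. Their results concern one filter, the accumulator, on a finite horizon with Hamming adjacency.

*Contributions.* For scalar outputs, $\ell_2$ adjacency and the parameter range above, we prove three results. Here $\kappa_1,\kappa_2$ are universal constants.

- Overlap at least $1-\kappa_1/(\tau\sqrt n)$ always permits a causal private selection, wherever the stable poles lie and however many sensors there are (Theorem 1).
- For every observer with nonincreasing gain, we find the least width that permits a private selection on all streams, up to universal constants (Theorem 2).
- For every $n\ge2$, any positive overlap up to $1-\kappa_2/(\tau\sqrt n)$ can be insufficient. This holds even for noncausal selections, and even if privacy is required only on streams that the plant can generate (Theorem 3).

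In particular, no fixed overlap below one suffices for observers of all orders.

## II. Preliminaries

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean or $\ell_2$ norm, $|M|$ the entrywise absolute value of a matrix, and $|I|$ the length of an interval. The relations $\lesssim$ and $\asymp$ hide universal constants only. Frequencies are normalized by $\hat u(\omega)=\sum_k u_ke^{-\mathrm i\pi\omega k}$, so that $\|u\|^2=\int_0^1\|\hat u\|^2$ for real $u$. The *gain* of a stable real $1\times m$ filter $G$ is $f(\omega)=\|G(e^{\mathrm i\pi\omega})\|$ for $\omega\in[0,1]$, and $\|G\|_2^2=\int_0^1f^2$. Throughout,

$$0\le\epsilon\le1,\qquad 0<\delta\le\tfrac12,\qquad b\triangleq2+\frac\epsilon\delta,\qquad \tau\triangleq\frac{\ln b}{\epsilon+\delta}.$$

**Definition 1** (Hiding). A random array $X$ with countably many real entries *hides* a deterministic array $x$ if

$$\mathbb P(X+x\in S)\le e^\epsilon\,\mathbb P(X\in S)+\delta\quad\text{for all Borel sets }S.$$

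By approximation, it suffices to check this for sets, or for continuous $[0,1]$-valued test functions, that depend on finitely many entries. If $X$ hides $x$, then $HX$ hides $Hx$ for every measurable linear map $H$.

**Proposition 1** (Takenaka–Malmquist Basis [13]). *Let $\lambda_1,\dots,\lambda_n$ lie in the open unit disk. The functions $\varphi_0=1$ and*

$$\varphi_j(\mathsf z)=\frac{\sqrt{1-|\lambda_j|^2}}{\mathsf z-\lambda_j}\prod_{1\le i<j}\frac{1-\bar\lambda_i\mathsf z}{\mathsf z-\lambda_i},\qquad1\le j\le n,$$

*are orthonormal on the unit circle and span the functions $P(\mathsf z)/\prod_{j=1}^n(\mathsf z-\lambda_j)$ with $\deg P\le n$.*

## III. Problem Formulation

### A. System Assumptions

Consider the plant

$$x_{k+1}=Ax_k+Ww_k,\qquad y_k=Cx_k+Vv_k,\qquad z_k=\Gamma x_k,$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $z_k\in\mathbb R$. The initial state and the noises lie in public boxes.

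The interval observer of [1] has gains $T,N,L$ with $T+NC=I$, chosen so that $|M|$ is Schur stable, where $M\triangleq TA-LC$. Then $M$ is Schur stable too. Adding and subtracting the upper and lower framer equations of [1] puts the interval estimate of $z_k$ in the form

$$\mathcal Z_k(y)=c_k(y)+[-d_k/2,\,d_k/2],\qquad c(y)=c(0)+Gy,\tag{1}$$

where

$$G(\mathsf z)=\Gamma N+\Gamma(\mathsf zI-M)^{-1}(L+MN).\tag{2}$$

The widths $d_k$ are generated by an affine recursion with matrix $|M|$. They do not depend on $y$, and they converge to a limit $d_\infty$. We use only these facts, and we assume $G\neq0$.

### B. Overlap and Private Selections

Streams $y,y'\in(\mathbb R^m)^{\mathbb N}$ are *adjacent* if $\|y-y'\|\le\rho$. This is the relation of [1, Definition 5], with the norm taken over the whole stream. If $g$ is the impulse response of $G$, Cauchy–Schwarz gives

$$\max_{\|y-y'\|\le\rho}|c_k(y)-c_k(y')|=\rho\Big(\sum_{i\le k}\|g_i\|^2\Big)^{1/2}\longrightarrow\rho\|G\|_2.$$

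Strong guaranteed privacy bounds two quantities: the largest distance between points of adjacent intervals, and the shortest length of their intersection. Assume $d_\infty>\rho\|G\|_2$. In steady state, these quantities are exactly $d_\infty+\rho\|G\|_2$ and $d_\infty-\rho\|G\|_2$.

**Definition 2** (Overlap). The *overlap* of the observer is the fraction of the steady-state interval that adjacent streams are guaranteed to share:

$$\vartheta\triangleq1-\rho\|G\|_2/d_\infty.\tag{3}$$

**Definition 3** (Private Selection). A randomized map $y\mapsto\hat z(y)\in\mathbb R^{\mathbb N}$ is *private* if

$$\mathbb P(\hat z(y)\in S)\le e^\epsilon\,\mathbb P(\hat z(y')\in S)+\delta$$

for all adjacent $y,y'$ and all Borel $S\subset\mathbb R^{\mathbb N}$. It is a *private selection* if, in addition, there is a time $k_0$ such that for every $y$, almost surely, $\hat z_k(y)\in\mathcal Z_k(y)$ for all $k\ge k_0$.

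The domain is the set of all streams unless we say otherwise. The strong privacy theorem of [1] allows a transient in the same way.

**Problem 1.** *Find the overlap that ensures a private selection for every observer of order $n$, and the width that a given observer needs.*

## IV. Private Selection Design

The design has three steps.

**(i)** We reduce the problem to finding bounded noise that is independent of the data.

**(ii)** We construct bounded random coefficients that hide the whole unit ball of $\ell_2$.

**(iii)** We cover the graph of the gain by rectangles. Each rectangle receives a narrow-band noise driven by those coefficients.

### A. Reduction to a Mask

Let $\mathcal R=\{Gh: h\in\ell_2(\mathbb Z;\mathbb R^m),\ \|h\|\le1\}$. Solving $G\hat h=\hat r$ with least norm at each frequency shows that a real sequence $r$ belongs to $\mathcal R$ if and only if

$$\int_0^1|\hat r|^2/f^2\le1.\tag{4}$$

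**Definition 4** (Mask). A *mask of width $\beta$* is a random sequence $\zeta\in[-\beta/2,\beta/2]^{\mathbb Z}$ that hides every $r\in\mathcal R$. The *critical width* $\Delta(G)$ is the infimum of the widths of masks.

The next lemma adapts a standard averaging argument [14], also used in [9].

**Lemma 1** (Reduction).

*(i) If $d_\infty>\rho\Delta(G)$, a causal private selection exists.*

*(ii) If $\beta<\rho\Delta(G)$, there is $R<\infty$ such that no private map on the streams with entries in $[-R,R]$ stays within $\beta/2$ of $c_k(y)$ from some time on. In particular, if $d_\infty<\rho\Delta(G)$, then for some $R$ no private selection exists on those streams, causal or not.*

*Proof.* For (i), take a mask of width less than $d_\infty/\rho$ and publish $c_k(y)+\rho\zeta_k$.

For (ii), scale so that $\rho=1$. Suppose that for every integer $t\ge1$ such a map $\hat z$ exists for $R=t+1$, valid from a time $k_0$. Both may depend on $t$. Let $Y$ have independent entries, uniform on $[-t,t]$, at times $k_0,\dots,k_0+2t$, and let it vanish elsewhere. Let $\Pi$ extract this window, move its center to time zero and pad with zeros. Put

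$$\zeta^t=\Pi\big(\hat z(Y)-c(Y)\big)\in[-\beta/2,\beta/2]^{\mathbb Z}.$$

Fix a finitely supported $h$ with $\|h\|\le1$, and let $h^t$ be its delay by $k_0+t$. The total variation distance between $Y$ and $Y-h^t$ tends to zero. Let $\phi$ be a continuous $[0,1]$-valued function of finitely many entries. For large $t$, privacy applied conditionally on $Y$ gives

$$\begin{aligned}\mathbb E\phi(\zeta^t+Gh)&=\mathbb E\phi\big(\Pi(\hat z(Y)-c(Y-h^t))\big)\\&\le e^\epsilon\,\mathbb E\phi\big(\Pi(\hat z(Y-h^t)-c(Y-h^t))\big)+\delta\\&=e^\epsilon\,\mathbb E\phi(\zeta^t)+\delta+o(1).\end{aligned}$$

By compactness, a subsequence of $\zeta^t$ converges in law. Its limit hides $Gh$ for all such $h$, and hence all of $\mathcal R$ by truncating $h$. This is a mask of width $\beta<\Delta(G)$, a contradiction. For the last assertion, take $d_\infty<\beta<\rho\Delta(G)$. ∎

**Remark 1.** The quantity $\rho\Delta(G)$ is also the infimal padding needed to publish private *intervals* that contain $\mathcal Z_k(y)$, and hence $z_k$. A mask of width $\beta$ gives the intervals $\mathcal Z_k(y)+\rho\zeta_k+\rho[-\beta/2,\beta/2]$. For the converse, apply Lemma 1(ii) to the midpoints of the published intervals.

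### B. Bounded Coefficients

Set

$$q=2\lceil\ln b\rceil,\qquad\sigma=\frac{24\sqrt q}{\epsilon+\delta}.$$

Then $q\ge2$ is even and $2\ln b\le q\le4\ln b$, so $\sigma\sqrt q\le96\tau$. The case $\epsilon=0$ of the next lemma, with blocks of size one, is known from [6]–[8] up to constants.

**Lemma 2** (Block Noise). *Partition a countable index set into finite blocks. For each block, choose a compact set $K=-K$ in its coordinates with standard Gaussian measure at least $1-e^{-q}$. There is a random array $X$, each block of which lies within distance $\sqrt q$ of its set $K$, such that $\sigma X$ hides every $x$ with $\|x\|\le1$.*

*Proof.* Draw the blocks independently. Each has density $\psi^q/Z$ relative to the standard Gaussian measure, where

$$\psi(u)=\big(1-\operatorname{dist}(u,K)/\sqrt q\big)_+$$

and the normalizing constant satisfies $Z\ge1-e^{-2}$. The Lebesgue density is even, Lipschitz and compactly supported. Its logarithmic gradient is $\mathsf s(u)=-u+q\nabla\psi/\psi$.

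Let $\mu_j=(j-1)!!$ be the $j$th Gaussian moment, for even $j$ with $2\le j\le q$. Almost everywhere, $\nabla\psi=0$ on $K$ and $\|\nabla\psi\|\le q^{-1/2}$. For a block $U$ and a unit vector $v$, it follows that

$$\mathbb E\langle v,U\rangle^j\le\frac{\mu_j}Z,\qquad\mathbb E\Big\|\frac{q\nabla\psi(U)}{\psi(U)}\Big\|^j\le\frac{q^{j/2}e^{-q}}Z\le\frac{(j/2)!}Z\le\frac{\mu_j}Z.$$

Minkowski's inequality gives $\mathbb E\langle v,\mathsf s(U)\rangle^j\le3^j\mu_j$. The odd moments vanish by symmetry. Expanding the $q$th power and comparing term by term with a Gaussian sum, we obtain for any finite set of blocks $X_i$

$$\mathbb E\Big(\sum_i\langle x_i,\mathsf s_i(X_i)\rangle\Big)^q\le3^q\mu_q\|x\|^q\le(3\sqrt q)^q.$$

Let $S$ depend on finitely many blocks, and put $p_t=\mathbb P(\sigma X+tx\in S)$. Differentiating the density and applying Hölder's inequality gives, for almost every $t$,

$$|\dot p_t|\le\frac{3\sqrt q}\sigma\,p_t^{1-1/q}=\frac{\epsilon+\delta}8\,p_t^{1-1/q}.$$

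Thus $p_1^{1/q}-p_0^{1/q}\le(\epsilon+\delta)/(8q)$. By convexity of the $q$th power,

$$p_1-p_0\le\frac{\epsilon+\delta}8\,p_1^{1-1/q}.$$

If $p_1\le e^{-q}$, then $p_1^{1-1/q}\le e^{-q/2}\le1/b$, so $p_1-p_0\le\delta$. Otherwise $p_1^{1-1/q}\le\min(1,ep_1)$, so $p_1-p_0\le\delta/8+\epsilon p_1/2$. Since $(1-\epsilon/2)^{-1}\le\min(2,e^\epsilon)$, both cases yield $p_1\le e^\epsilon p_0+\delta$. ∎

### C. Covering the Gain

A rectangle of height $a$ over a frequency interval $I$ will cost a noise amplitude of order $\tau a|I|^{1/2}$. The next lemma bounds the total cost. It is related to Pekarskii's inequalities for rational functions [15], and its second step is a one-dimensional form of the sublinearity of integrals against Hausdorff content [16]. We give a direct proof.

**Lemma 3** (Rectangle Cover). *There are finitely many intervals $I_j\subset[0,1]$ of positive length and heights $a_j>0$ such that*

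$$f^2\le\sum_ja_j^2\mathbf 1_{I_j}\ \text{ a.e.},\qquad\sum_ja_j|I_j|^{1/2}\le56\sqrt{n+1}\,\|G\|_2.$$

*Proof. Step 1: a cover by a sum.* Apply Proposition 1 to the eigenvalues of $M$, and set $\lambda_0=0$. By (2), $G=\sum_{j=0}^n\mathbf g_j\varphi_j$, with row vectors satisfying $\sum_j\|\mathbf g_j\|^2=\|G\|_2^2$. Hence

$$f\le\sum_j\|\mathbf g_j\|\,|\varphi_j|,\qquad\sum_j\|\mathbf g_j\|\le\sqrt{n+1}\,\|G\|_2.$$

Write $\lambda_j=(1-\ell)e^{\mathrm i\pi\theta}$ with $|\theta|\le1$. For $0\le r<1$ and $|t|\le1$, we have

$$|e^{\mathrm i\pi t}-r|^2=(1-r)^2+4r\sin^2(\pi t/2)\ge\max\{(1-r)^2,t^2\}.$$

Therefore, for $\omega\in[0,1]$,

$$|\varphi_j(e^{\mathrm i\pi\omega})|\le\frac{\sqrt{2\ell}}{\max\{\ell,\,|\omega-|\theta||\}}\le\sum_{i\ge0}2^{1-i}\sqrt{2/\ell}\;\mathbf 1\{|\omega-|\theta||\le2^i\ell\}.$$

The sum may be stopped once $2^i\ell\ge1$. Its rectangles have total cost at most $4\sum_i2^{-i/2}<14$.

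Combine these covers. Round all heights up to multiples of a sufficiently small $\eta>0$, and repeat intervals accordingly. We obtain a finite list $\mathcal J$ of closed intervals with

$$f\le U\triangleq\eta\sum_{J\in\mathcal J}\mathbf 1_J,\qquad\eta\sum_{J\in\mathcal J}|J|^{1/2}\le14\sqrt{n+1}\,\|G\|_2.\tag{5}$$

*Step 2: uncrossing.* If two intervals meet and neither contains the other, replace them by their union and intersection. This preserves $U$ and, by concavity, does not increase $\sum|J|^{1/2}$. It strictly increases $\sum|J|^2$. The endpoints come from a fixed finite set, so the process terminates. We may thus assume in (5) that any two intervals are nested or disjoint.

*Step 3: selecting levels.* Order the list by nonincreasing length. The *depth* of $J$ is the number of intervals, up to and including $J$, that contain it. The intervals of depth $k$ cover $\{U\ge k\eta\}$. Let $h_k$ be the sum of the square roots of their lengths.

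For each $i\ge0$, choose an integer $k_i\in(2^{i-1},2^i]$ minimizing $h_k$. Give the intervals of depth $k_i$ the height $2^{i+1}\eta$. A point with $2^i\eta\le U<2^{i+1}\eta$ lies in one of these intervals, whose height exceeds $f$ there. The range $(2^{i-1},2^i]$ contains at least $2^{i-1}$ integers, so the total cost is

$$\sum_i2^{i+1}\eta\,h_{k_i}\le4\eta\sum_kh_k.$$

Apply (5) and discard intervals of length zero. ∎

### D. Mask Synthesis

We synthesize the mask linearly from the coefficients of Lemma 2, in the manner of the matrix mechanism [17].

**Theorem 1** (Sufficient Overlap). *Every observer (1)–(2) satisfies*

$$\Delta(G)\lesssim\tau\sqrt n\,\|G\|_2.$$

*Consequently, there is a universal $\kappa_1>0$ such that a causal private selection exists whenever $\vartheta\ge1-\kappa_1/(\tau\sqrt n)$.*

*Proof.* Take the cover of Lemma 3. Let $\omega_j$ be the midpoint of $I_j$, and put $t_j=a_j|I_j|^{1/2}$ and $D_j=\lfloor1/|I_j|\rfloor$. The Fejér kernel

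$$\Lambda(t)=\int_{-1}^1(1-|v|)e^{-\mathrm i\pi vt}\,dv=\Big(\frac{\sin(\pi t/2)}{\pi t/2}\Big)^2$$

satisfies $\sum_{l\in\mathbb Z}\Lambda(t-l)=2$ by Poisson summation. For bounded arrays with entries $x_{j,l}\in\mathbb C\cong\mathbb R^2$, define

$$\phi_{j,l}(k)=\Lambda(k/D_j-l)\,e^{-\mathrm i\pi\omega_jk},\qquad(Hx)_k=2\sum_jt_j\sum_{l\in\mathbb Z}\operatorname{Re}\big(x_{j,l}\phi_{j,l}(k)\big).$$

For a finitely supported real sequence $u$,

$$\sum_ku_k\phi_{j,l}(k)=\int_{-1}^1(1-|v|)\,\hat u(\omega_j+v/D_j)\,e^{\mathrm i\pi vl}\,dv.$$

Apply Parseval's identity in $l$, restrict the integral to $|v|\le1/2$, and use $1/(2|I_j|)\le D_j\le1/|I_j|$. This gives

$$\sum_l\Big|\sum_ku_k\phi_{j,l}(k)\Big|^2=2\int_{-1}^1(1-|v|)^2|\hat u(\omega_j+v/D_j)|^2\,dv\ge\frac1{4|I_j|}\int_{I_j}|\hat u|^2.$$

Hence $\|H^*u\|^2\ge\sum_ja_j^2\int_{I_j}|\hat u|^2\ge\int_0^1f^2|\hat u|^2$. By (4), every $r\in\mathcal R$ satisfies $|\langle u,r\rangle|\le\|H^*u\|$. The functional $H^*u\mapsto\langle u,r\rangle$ is therefore represented by an array $x$ with $\|x\|\le1$. Taking $u$ to be a unit impulse shows that $Hx=r$.

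Apply Lemma 2 with each real coordinate as a block and $K=[-2\sqrt q,2\sqrt q]$. The Gaussian measure of the complement is at most $e^{-2q}$. Then $\zeta=\sigma HX$ hides all of $\mathcal R$. Since $|X_{j,l}|\le3\sqrt{2q}$,

$$|\zeta_k|\le12\sqrt2\,\sigma\sqrt q\sum_jt_j\lesssim\tau\sqrt n\,\|G\|_2.$$

The second assertion follows from (3) and Lemma 1(i). ∎

## V. Accuracy Analysis

We now ask how much of this width is unavoidable.

### A. A Bound for Every Observer

The following is the usual group privacy estimate, with the constants that we need.

**Lemma 4** (Group Privacy). *There is an integer $s\ge\tau/8$ such that every mask satisfies*

$$\mathbb P(\zeta+sr\in S)\le b\,\mathbb P(\zeta\in S)+\tfrac12\qquad(r\in\mathcal R).\tag{6}$$

*Consequently $\Delta(G)\ge\tau\|G\|_2/8$, and no private selection exists if $\vartheta<1-8/\tau$.*

*Proof.* Iterating Definition 1 gives $\mathbb P(\zeta+sr\in S)\le e^{s\epsilon}\mathbb P(\zeta\in S)+\delta_s$, where $\delta_s=\delta\sum_{i=0}^{s-1}e^{i\epsilon}$. Let $s\ge1$ be the largest integer with $\delta_s\le1/2$. Then

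$$e^{s\epsilon}=1+(e^\epsilon-1)\delta_s/\delta\le1+\epsilon/\delta\le b,$$

which proves (6).

Maximality gives $\delta_{2s}>1/2$. If $\epsilon=0$, then $s>1/(4\delta)\ge\tau/8$. Otherwise put $x=\epsilon/\delta$. Then $e^{2s\epsilon}>1+x/2$, so $4s\epsilon>\ln(1+x)$. Also $\epsilon\tau=\frac x{1+x}\ln(2+x)\le2\ln(1+x)$. Thus $s\ge\tau/8$.

Finally, choose $r\in\mathcal R$ with $r_0=\|G\|_2$. For a mask of width $\beta<s\|G\|_2$, the set of sequences whose entry at time zero exceeds $\beta/2$ would violate (6). The last assertion follows from (3) and Lemma 1(ii). ∎

### B. The Critical Width of a Low-Pass Observer

Define the band norms

$$\gamma_j\triangleq\Big(\int_{b^{-j-1}}^{b^{-j}}f^2\Big)^{1/2},\qquad j\ge0.$$

Overlap depends on $\|G\|_2=(\sum_j\gamma_j^2)^{1/2}$. The next theorem shows that private selection depends on $\sum_j\gamma_j$.

**Theorem 2** (Band Formula). *If $f$ is nonincreasing on $[0,1]$, then*

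$$\frac\tau{1344}\sum_{j\ge0}\gamma_j\le\Delta(G)\lesssim\tau\sum_{j\ge0}\gamma_j.$$

*Proof. Lower bound.* Let $\zeta$ be a mask of width $\beta$, and define

$$\mu(D)=\inf_{k\in\mathbb Z}\mathbb E\max_{0\le i\le D}\zeta_{k+i}\in[-\beta/2,\beta/2].$$

We show that each band forces this expected maximum to rise at its own time scale:

$$\mu(b^{j+7}/3)\ge\mu(b^j/3)+s\gamma_j/24.\tag{7}$$

Summing (7) over $j$ gives $7\beta\ge s\sum_j\gamma_j/24$, and the bound follows from $s\ge\tau/8$.

To prove (7), fix $j$ and put

$$F=\min\{f,f(b^{-j-1})\}^2\,\mathbf 1_{[0,b^{-j}]},\qquad a^2=\int_0^1F,\qquad r_k=\frac1a\int_0^1F(\omega)\cos(\pi\omega k)\,d\omega.$$

Then $a\ge\gamma_j$ and $a^2\ge b^{-j-1}F(0)>0$. Since $\hat r=F/a$ and $F\le f^2$, condition (4) shows that $r$ and its translates belong to $\mathcal R$.

If $|k|\le b^j/3$, the cosine is at least $1/2$ on the support of $F$. Also, $F$ is nonincreasing, so the second mean value theorem gives $|r_k|\le F(0)/(\pi a|k|)$. Thus

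$$r_k\ge a/2\ \text{ for }|k|\le b^j/3,\qquad r_k\le a/3\ \text{ for }|k|\ge b^{j+1}.\tag{8}$$

Set $D=b^j/3$, $Q=\lceil b^{j+1}+D\rceil$ and $B=\lceil4b\rceil$. For any $k$, consider the windows $k+lQ+[0,D]$, $0\le l<B$. Since $b\ge2$, we have $Q\le2b^{j+1}$, and the windows span a length at most $9b^{j+2}\le b^{j+7}/3$.

Let $m_l$ be the maximum of $\zeta$ on window $l$, and let $m_*=\max_lm_l$. Let $S_l$ be the set of sequences whose maximum on window $l$ strictly exceeds their maximum on every other window. These sets are disjoint. By (8),

$$m_*-m_l<sa/6\quad\Longrightarrow\quad\zeta+s\,r_{\,\cdot\,-k-lQ}\in S_l.$$

Averaging (6) over $l$ therefore gives

$$\frac1B\sum_l\mathbb P(m_*-m_l<sa/6)\le\frac bB+\frac12\le\frac34.$$

Since $m_*\ge m_l$, it follows that

$$\mathbb Em_*\ge\frac1B\sum_l\mathbb Em_l+\frac{sa}{24}\ge\mu(D)+\frac{s\gamma_j}{24}.$$

Taking the infimum over $k$ proves (7).

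*Upper bound.* We use a weighted version of the binary tree of [11], [12]. Define

$$t_j=2^{-j/2}f(2^{-j-1}),\qquad u_i^2=\sum_{\nu\ge0}2^{-\nu/2}t_{i+\nu}^2,\qquad(Hx)_k=\sum_{i\ge0}u_i\,x_{i,\lfloor k/2^i\rfloor}.$$

Both $(t_j)$ and $(u_i)$ are positive and summable.

We first show that every $r\in\mathcal R$ equals $Hx$ for some $\|x\|\le12$. Write $r=\sum_{j\ge0}r^j$, where $r^j$ has frequencies $2^{-j-1}<|\omega|\le2^{-j}$. By (4) and monotonicity, $\|r^j\|\le2^{j/2}t_j\eta_j$, where $\sum_j\eta_j^2\le1$.

Let $P_i$ be the operator that averages over the dyadic time intervals of length $2^i$. Then

$$r^j=\sum_{i=0}^jv^{ij},\qquad v^{ij}=(P_i-P_{i+1})r^j\ \ (i<j),\qquad v^{jj}=P_jr^j.$$

On $D$ consecutive times, Cauchy–Schwarz bounds the $\ell_2$ distance of a sequence from its mean by $D$ times the norm of its first difference. The first difference of $r^j$ has norm at most $\pi2^{-j}\|r^j\|$. Since $P_i-P_{i+1}=P_i(I-P_{i+1})$, we get $\|v^{ij}\|\le2\pi\,2^{i-j}\|r^j\|$. This also holds for $i=j$.

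The sequence $v^{ij}$ is constant on the dyadic intervals of length $2^i$. Its values on them form a sequence $x^{ij}$ with

$$\|x^{ij}\|=2^{-i/2}\|v^{ij}\|\le2\pi\,2^{(i-j)/2}t_j\eta_j.$$

These bounds are summable over $i\le j$. Thus $x_{i,\cdot}=u_i^{-1}\sum_{j\ge i}x^{ij}$ satisfies $Hx=r$, and Cauchy–Schwarz gives

$$\|x\|^2\le4\pi^2\sum_i\sum_{j\ge i}2^{(i-j)/2}\eta_j^2\le\frac{4\pi^2}{1-2^{-1/2}}<144.$$

Next, group the levels into generations $\mathcal L_p=\{pq,\dots,pq+q-1\}$, $p\ge0$. The indices $(i,l)$ of one generation form disjoint binary trees with $q$ levels. Take these trees as the blocks in Lemma 2. Let $K$ consist of the arrays whose norm along every root-to-leaf path is at most $3\sqrt q$. The Gaussian measure of its complement is at most

$$2^q\,\mathbb P(\chi_q^2>9q)\le2^q\,2^{q/2}e^{-9q/4}\le e^{-q}.$$

The resulting array $X$ has norm at most $4\sqrt q$ along every such path, and $\zeta=12\sigma HX$ hides $\mathcal R$. Each time $k$ uses one path per generation, so

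$$|\zeta_k|\le48\sigma\sqrt q\sum_p\Big(\sum_{i\in\mathcal L_p}u_i^2\Big)^{1/2}\lesssim\tau\sum_{\nu\ge0}2^{-\nu/4}\sum_p\Big(\sum_{i\in\mathcal L_p}t_{i+\nu}^2\Big)^{1/2}.$$

Monotonicity gives $t_j^2\le4\int_{2^{-j-2}}^{2^{-j-1}}f^2$. The last square root is therefore at most twice the $L^2$ norm of $f$ on

$$\big(2^{-(p+1)q-\nu-1},\,2^{-pq-\nu-1}\big].$$

That norm is at most the sum of $\gamma_j$ over the bands meeting this interval. For fixed $\nu$, these intervals are disjoint and have endpoint ratio $2^q>b$, so each band meets at most two of them. The sum over $p$ is thus at most $4\sum_j\gamma_j$. Summing over $\nu$ completes the proof. ∎

### C. The Square Root Is Necessary

**Theorem 3** (Insufficient Overlap). *There is a universal $\kappa_2$ with the following property. Given $\epsilon,\delta,\rho$, an integer $n\ge2$ and*

$$0<\vartheta\le1-\frac{\kappa_2}{\tau\sqrt n},$$

*there is a plant with $n$ states and an observer (1)–(2) of overlap $\vartheta$ that has no private selection. This remains true for noncausal selections defined only on the streams that the plant can generate.*

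*Proof.* Take $p=\lfloor n/2\rfloor$ agents, $0\le i<p$, with dynamics

$$x^i_{k+1}=(1-\ell_i)x^i_k+\sqrt{\ell_i}\,u^i_k+w^i_k,\qquad u^i_{k+1}=\tilde w^i_k,\qquad y^i_k=u^i_k,\qquad z_k=\sum_ix^i_k.\tag{9}$$

Here $\ell_i=b^{-i}$, $x_0^i=0$, $|w^i_k|\le\bar w$ and $|u_0^i|,|\tilde w^i_k|\le R$. If $n$ is odd, add a state that is identically zero.

Choose $T=I$, $N=0$, and the gain $L$ that feeds $\sqrt{\ell_i}\,y^i$ into $x^i$. Then $M$ is diagonal, with entries $1-\ell_i$ and $0$. The intervals $\mathcal Z_k(y)$ do not depend on $R$, and

$$d_\infty=2\bar w\sum_i\ell_i^{-1},\qquad f(\omega)^2=\sum_i\frac{\ell_i}{\ell_i^2+4(1-\ell_i)\sin^2(\pi\omega/2)}.$$

The gain is nonincreasing, and $\|G\|_2^2=\sum_i(2-\ell_i)^{-1}\le p$.

For $j<p$, band $j$ has length at least $\ell_j/2$, and $f^2\ge1/((1+\pi^2)\ell_j)$ on it. Hence $\gamma_j\ge1/5$. Theorem 2 and $p\ge n/3$ give

$$\Delta(G)\ge\frac{\tau p}{6720}\ge\frac{\tau\sqrt n\,\|G\|_2}{6720\sqrt3}.$$

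Choose $\bar w$ so that $d_\infty=\rho\|G\|_2/(1-\vartheta)$. If $\kappa_2>6720\sqrt3$, then $d_\infty<\rho\Delta(G)$. Now take $R$ from Lemma 1(ii). The plant generates exactly the streams with entries in $[-R,R]$, and no private selection exists on them. ∎

In this construction, $\mathcal Z_k(y)$ is exactly the set of values of $z_k$ consistent with the data. The obstruction is therefore not caused by a conservative observer.

## VI. Illustrative Example

Read (9) as a market. Firm $i$ has a confidential order stream $u^i$ and a stock $x^i$ with time constant $1/\ell_i$, and the operator reports the total stock. We compare two markets with $p$ firms. In both, $\|G\|_2\asymp\sqrt p$, so equal widths give comparable values of $1-\vartheta$.

If all firms have the same time constant, $f$ is the gain of a first-order filter. By (4), the critical width depends only on $f$. Theorem 1 with $n=1$ and Lemma 4 then give the first row below. If $\ell_i=b^{-i}$, Theorem 1 and the proof of Theorem 3 give the second.

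| Time constants | Critical value of $d_\infty$ | Critical value of $1-\vartheta$ |
|---|---|---|
| All equal | $\Theta(\rho\tau\sqrt p)$ | $\Theta(1/\tau)$ |
| $1,b,\dots,b^{p-1}$ | $\Theta(\rho\tau p)$ | $\Theta(1/(\tau\sqrt p))$ |

The first market needs no more overlap, up to a constant in $1-\vartheta$, than a single release does. In the second, every time scale takes up its own part of the interval.

For a comparison with earlier designs, take $G(\mathsf z)=\ell/(\mathsf z-1+\ell)$ with $0<\ell\le1$. Its $\mathcal H_\infty$ norm and the $\ell_1$ norm of its impulse response both equal one. Privatizing the input with bounded noise, as in [3], [4], or calibrating bounded output noise to the $\mathcal H_\infty$ norm, therefore pads the interval by at least order $\rho\tau$. Remark 1, Theorem 1 and Lemma 4 show that the optimal padding is $\Theta(\rho\tau\sqrt\ell)$. The improvement is unbounded as $\ell\to0$. Our design also covers the adjacency of [3], since $\ell_1$-adjacent streams are $\ell_2$-adjacent.

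## VII. Conclusion and Future Work

For scalar linear interval observers under $\ell_2$ adjacency, enough overlap converts guaranteed privacy into differential privacy on an infinite horizon. The tolerable non-overlap is of order $1/(\tau\sqrt n)$ in the worst case. For nonincreasing gains, the band formula gives the threshold of each observer up to universal constants.

Our constants are large and have not been optimized. The masks are independent of the data, which makes the selections causal, but we have not given finite-memory generators for them. The critical width of an individual observer with a nonmonotone gain and the corresponding law for vector outputs are left open.

## References

[1] M. Khajenejad and S. Martínez, "Guaranteed privacy-preserving $\mathcal H_\infty$-optimal interval observer design for bounded-error LTI systems," arXiv:2309.13873.

[2] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Automatic Control*, 2014.

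[3] K. H. Degue and J. Le Ny, "Differentially private interval observer design with bounded input perturbation," *American Control Conference*, 2020.

[4] M. M. Dawoud, C. Liu, K. H. Johansson and A. Alanwar, "Privacy-preserving set-based estimation using differential privacy and zonotopes," *IEEE Internet of Things Journal*, 2025; arXiv:2408.17263.

[5] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," arXiv:2012.03817.

[6] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, "Spherical cubes and rounding in high dimensions," *FOCS*, 2008.

[7] S. Guo, E. X. Fang and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189.

[8] E. Akbas and S. Sra, "Tighter bounds on Komlós discrepancy: existence and algorithmic results," arXiv:2609.27172.

[9] K. Bairaktari, M. E. Dahl and K. G. Larsen, "The binary tree mechanism is optimal for differentially private continual counting," arXiv:2607.00876.

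[10] C. Harrison and E. Leeman, "Tight lower bounds for differentially private continual counting," arXiv:2609.17650.

[11] C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[12] T.-H. H. Chan, E. Shi and D. Song, "Private and continual release of statistics," *ACM Trans. Information and System Security*, 2011.

[13] P. S. C. Heuberger, P. M. J. Van den Hof and B. Wahlberg, eds., *Modelling and Identification with Rational Orthogonal Basis Functions*, Springer, 2005.

[14] A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar, "Unconditional differentially private mechanisms for linear queries," *STOC*, 2012.

[15] A. A. Pekarskii, "Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation," *Math. USSR-Sbornik*, 1985.

[16] D. R. Adams, "A note on Choquet integrals with respect to Hausdorff capacity," in *Function Spaces and Applications*, Springer, 1988.

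[17] C. Li, M. Hay, V. Rastogi, G. Miklau and A. McGregor, "Optimizing linear counting queries under differential privacy," *PODS*, 2010.
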